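\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{url}
\usepackage{hyperref}

\newcommand{\ax}[1]{\textnormal{\texttt{ax-#1}}}
\newcommand{\setmm}{\textnormal{\texttt{set.mm}}}
\newcommand{\zfc}{\textnormal{\textsf{ZFC}}}
\newcommand{\GP}{\Gamma_{\mathrm{PC}}}
\newcommand{\GZ}{\Gamma_{\mathrm{ZFC}}}
\newcommand{\vph}{\varphi}
\newcommand{\fresh}{\mathbin{\#}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\Em}{\mathrm{Em}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tT}{\mathtt{T}}
\newcommand{\tF}{\mathtt{F}}
\newcommand{\tf}{\mathtt{f}}
\newcommand{\ti}{\mathtt{i}}
\newcommand{\tc}{\mathtt{c}}
\newcommand{\tn}{\mathtt{n}}

\begin{document}

\mainmatter

\title{Metamath's Axioms for ZFC Are Not Independent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
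The Metamath database \setmm\ builds \zfc\ on 22 axioms and rules, 15 of which belong to predicate calculus. Working in the language without classes, with defined symbols expanded, we decide which of them can be derived from the others. The equality axioms \ax7 and \ax9 and the quantified negation axiom \ax{10} all follow from the remaining 19. If \zfc\ is consistent, no other axiom can be removed, so these 19 form the only independent subset with the same theorems. Taken by themselves, the 15 axioms of predicate calculus are independent. Our models also show that quantifier commutation and generalized equality are independent in the Tarski--Monk--Megill system, which answers two questions left open by Jubin.
\end{abstract}

\section{Introduction}\label{sec:intro}

Metamath \cite{book} checks proofs whose lines are schemes. A wff variable $\vph$ stands for an unknown formula, and two set variables may stand for the same object variable unless they are declared distinct. Its main database \setmm\ \cite{setmm} starts from Tarski's axioms for predicate calculus \cite{tarski}. These prove every valid formula but not every valid scheme, so, following Megill \cite{megill}, the database adds four auxiliary axioms, \ax{10} to \ax{13}. Seven axioms of set theory complete the list, for a total of 22.

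Are all of them needed? Ordinary model theory cannot say, since every object-level instance of an auxiliary axiom already follows from Tarski's axioms. Carneiro \cite{carneiro} defined a notion of model that works at the level of schemes, verified these 22 axioms in one such model, and proposed independence proofs as an application. In this paper we answer the question for the whole list, in the class-free language described in \autoref{sec:recap}.
\begin{enumerate}
\item The 15 axioms of predicate calculus are independent (\autoref{thm:pc}).
\item Once set theory is added, the three axioms
\begin{gather*}
x=y\to(x=z\to y=z),\qquad x=y\to(z\in x\to z\in y),\\
\lnot\forall x\vph\to\forall x\lnot\forall x\vph
\end{gather*}
can be deleted together without losing any theorem. If \zfc\ is consistent, each of the other 19 axioms is independent of the remaining 21 (\autoref{thm:main}).
\item A theorem whose set variables are pairwise distinct can be proved, using set theory, with \ax{12} as the only auxiliary axiom (\autoref{thm:distinct}).
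\end{enumerate}

The reason for the redundancy is that Replacement contains a wff variable. It can turn an unknown formula into a set, and a statement about that set can be carried across quantifiers that the formula itself could not cross. The models for the auxiliary axioms come from reading $\forall x$ as ``after any assignment to $x$'', and letting assignments to one variable have a side effect. Carneiro's abstract freshness relation is essential here. It lets two different variables fail to be fresh for each other, which hides their interaction from Replacement.

\subsection{Earlier work}\label{sec:earlier}

Kalish and Montague \cite{km} proved independence results for Tarski's system. The independence of versions of \ax{12} in predicate calculus is due to Monk \cite{monk} and Arpiainen (see \cite{workshop}). The closest work is Jubin's \cite{jubin}, on a variant \textsf{TMM} of the predicate calculus of \setmm. It proves many of its axioms independent and lists \texttt{ALLcomm} (our \ax{11}), \texttt{genEq} (a form of \ax{13}) and \texttt{ALLeq} as open. A note in the corrected version announces proofs for \texttt{ALLeq} and for the counterparts of \ax4 and \ax{10}. We settle \texttt{ALLcomm} and \texttt{genEq} in \autoref{thm:tmm}.

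Those works concern logic alone. A precedent for deriving logic from set theory is Megill's theorem \texttt{ax6vsep} \cite{setmm}, which obtains a weak form of \ax6 from Separation and Extensionality. Separation is not among the 22 axioms, however, and we will see that \ax6 cannot be deleted. The reading of quantifiers as operations on abstract states is familiar from algebraic and modal logic \cite{benthem}, and the laws of assignment that we use are known from the theories of global state \cite{pp} and lenses \cite{lenses}.

We fix the axioms and the form of our models in \autoref{sec:def}. The derivations are in \autoref{sec:deriv} and the models in \autoref{sec:ex}. They are combined in \autoref{sec:app}.

\section{Formal definition}\label{sec:def}

\subsection{\texttt{set.mm} recap}\label{sec:recap}

Formal systems, statements and theorems are as in \cite[Sect.~2.1]{carneiro}. There are infinitely many set variables and wff variables. The syntax axioms form $\lnot\vph$, $(\vph\to\psi)$, $\forall x\vph$, $x=y$ and $x\in y$. We treat $\exists x$ as an abbreviation for $\lnot\forall x\lnot$, and $\land,\lor,\lra$ as abbreviations for their usual expansions in $\lnot,\to$. The system $\GP$ has the following 15 axioms.
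\begin{itemize}
\item \ax{mp}: from $\vph$ and $\vph\to\psi$ infer $\psi$
\item \ax1: $\vph\to(\psi\to\vph)$
\item \ax2: $(\vph\to(\psi\to\chi))\to((\vph\to\psi)\to(\vph\to\chi))$
\item \ax3: $(\lnot\vph\to\lnot\psi)\to(\psi\to\vph)$
\item \ax{gen}: from $\vph$ infer $\forall x\vph$
\item \ax4: $\forall x(\vph\to\psi)\to(\forall x\vph\to\forall x\psi)$
\item \ax5: $\vph\to\forall x\vph$, where $x,\vph$ are distinct
\item \ax6: $\exists x\,x=y$
\item \ax7: $x=y\to(x=z\to y=z)$
\item \ax8: $x=y\to(x\in z\to y\in z)$
\item \ax9: $x=y\to(z\in x\to z\in y)$
\item \ax{10}: $\lnot\forall x\vph\to\forall x\lnot\forall x\vph$
\item \ax{11}: $\forall x\forall y\vph\to\forall y\forall x\vph$
\item \ax{12}: $x=y\to(\forall y\vph\to\forall x(x=y\to\vph))$
\item \ax{13}: $\lnot x=y\to(y=z\to\forall x\,y=z)$
\end{itemize}
These are the current labels. In \cite{carneiro}, our \ax4 to \ax{13} carry the numbers 5, 17, 9, 8, 13, 14, 6, 7, 11, 12. The system $\GZ$ adds seven axioms. In each of them the set variables are pairwise distinct, and there is no condition on $\vph$.
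\begin{itemize}
\item \ax{ext}: $\forall z(z\in x\lra z\in y)\to x=y$
\item \ax{rep}: $\forall w\exists y\forall z(\forall y\vph\to z=y)\to\exists y\forall z(z\in y\lra\exists w(w\in x\land\forall y\vph))$
\item \ax{pow}: $\exists y\forall z(\forall w(w\in z\to w\in x)\to z\in y)$
\item \ax{un}: $\exists y\forall z(\exists w(z\in w\land w\in x)\to z\in y)$
\item \ax{reg}: $\exists y\,y\in x\to\exists y(y\in x\land\forall z(z\in y\to\lnot z\in x))$
\item \ax{inf}: $\exists y(x\in y\land\forall z(z\in y\to\exists w(z\in w\land w\in y)))$
\item \ax{ac}: $\exists y\forall z\forall w((z\in w\land w\in x)\to{}$\\
\hspace*{4em}$\exists v\forall u(\exists t((u\in w\land w\in t)\land(u\in t\land t\in y))\lra u=v))$
\end{itemize}
The class notation of \setmm, and the further axioms that it introduces later, are not part of $\GZ$.

\begin{definition}
An axiom $A\in\Gamma$ is {\em redundant} in $\Gamma$ if $A$, with its own hypotheses and distinct variable conditions, is a theorem of $\Gamma\setminus\{A\}$. Otherwise it is {\em independent} in $\Gamma$.
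\end{definition}

Proofs may use any number of dummy variables. For the two rules, the definition asks about derivability from their hypotheses, rather than admissibility.

\subsection{Models made of formulas}\label{sec:model}

Let $V=\{v_0,v_1,\dots\}$. {\em Object formulas} are built by $\lnot$, $\to$ and $\forall x$ from the atoms $x=y$ and $x\in y$, for $x,y\in V$, and one further atom $P$. For an object variable or formula $e$, let $\var(e)$ be the set of variables occurring in $e$, free or bound, where $P$ counts as containing $v_0$ and $v_1$. We use two freshness relations.
\begin{itemize}
\item {\em Plain:} $e\fresh e'$ iff $\var(e)\cap\var(e')=\emptyset$.
\item {\em Linked:} $e\fresh e'$ iff these sets are disjoint and do not both meet $\{v_0,v_1\}$.
\end{itemize}
An {\em instance} of a statement is obtained by substituting object variables and formulas, so that variables declared distinct receive values related by $\fresh$. A set $\Theta$ of object formulas {\em satisfies} the statement if every instance with hypotheses in $\Theta$ has its conclusion in $\Theta$. It {\em isolates} $A$ in $\Gamma$ if it satisfies every member of $\Gamma\setminus\{A\}$ but not $A$.

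\begin{lemma}\label{lem:model}
If, for either freshness relation, some $\Theta$ isolates $A$ in $\Gamma$, then $A$ is independent in $\Gamma$.
\end{lemma}
\begin{proof}
Take $V$, the set of object formulas, and $\Theta$ as the universes of the typecodes set, wff and $\vdash$. Interpret each syntax axiom by the corresponding formula constructor. The relation $\fresh$ is symmetric. Given finitely many objects, both $v_n$ and $v_n=v_n$ are fresh for them when $n$ is large. An object fresh for the arguments of a constructor is fresh for its value. So we have a model of $\Gamma\setminus\{A\}$ in the sense of \cite[Sect.~2.5]{carneiro}. The soundness theorem \cite[Theorem~1]{carneiro} says that it satisfies every theorem of that system.
\qed\end{proof}

\section{Derivations from set theory}\label{sec:deriv}

In this section $\vdash$ refers to the system
\[\Gamma_0=\GZ\setminus\{\ax7,\ax9,\ax{10},\ax{11},\ax{reg},\ax{inf},\ax{ac}\}.\]
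Greek letters denote expressions that may contain wff variables. We write $x\fresh\alpha$ if $x$ is declared distinct from every variable in $\alpha$, {\em including the bound ones}. A {\em fresh} variable is a new dummy variable, declared distinct from all others.

\subsection{Quantifier rules}\label{sec:rules}

Much ordinary reasoning is unavailable at first. We cannot rename bound variables, specialize a quantifier, or reverse an equation. We do have propositional logic and the following rules.
\begin{description}
\item[(Q1)] If $\vdash\alpha\land\beta\to\gamma$, then $\vdash\forall x\alpha\land\forall x\beta\to\forall x\gamma$ and $\vdash\exists x\alpha\land\forall x\beta\to\exists x\gamma$. In particular both quantifiers are monotone, and provably equivalent expressions are interchangeable.
\item[(Q2)] $\vdash\forall x\alpha\to\exists x\alpha$. If $x\fresh\alpha$, then $\alpha$, $\forall x\alpha$ and $\exists x\alpha$ are provably equivalent.
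\item[(Q3)] If $x\fresh\beta$, $x\fresh\gamma$, $\vdash\gamma\to\exists x\alpha$ and $\vdash\gamma\land\alpha\to\beta$, then $\vdash\gamma\to\beta$.
\item[(Q4)] If $y\fresh\alpha$, then $\vdash x=y\land\alpha\to\forall x(x=y\to\alpha)$ and\\ $\vdash x=y\land\exists x(x=y\land\alpha)\to\alpha$.
\end{description}
Here (Q1) comes from \ax{gen} and \ax4. The first part of (Q2) follows from (Q1) and \ax6, and the second from \ax5 for $\alpha$ and $\lnot\alpha$. Together they give (Q3). The first part of (Q4) is \ax{12} with \ax5, and the second is its contrapositive for $\lnot\alpha$.

An argument that begins ``assume $\gamma$'' is a proof of an implication with antecedent $\gamma$, and ``choose $x$ with $\alpha$'' is an application of (Q3). We often use (Q1) and (Q2) silently. They allow an assumption $\gamma$ to be used under a quantifier on $x$ when $x\fresh\gamma$. Write $\Em_z(y)$ for $\forall z\,\lnot z\in y$.

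\begin{lemma}\label{lem:small}
Let $y,z$ be distinct. Then $\vdash\exists y\,\Em_z(y)$. If $\alpha$ has the form $\forall y\beta$, or if $y\fresh\alpha$, then
\[\vdash\exists y\forall z(\alpha\to z=y)\to\exists y\forall z(z\in y\lra\alpha).\]
\end{lemma}
\begin{proof}
Let $w,x$ be fresh. Put a propositional contradiction for $\vph$ in \ax{rep}. By (Q2), $\forall y\vph$ is refutable. So the antecedent is provable, and the conclusion reduces to $\exists y\,\Em_z(y)$.

Next, $\Em_w(z)$ implies $\forall w(w\in z\to w\in x)$, and $\vdash\exists z\,\Em_w(z)$. Thus \ax{pow} gives $\vdash\exists y\exists z\,z\in y$. The same proof works for any two distinct variables.

For the last claim, (Q2) reduces us to $\alpha=\forall y\beta$. Assume the antecedent. By \ax5 we may prefix $\forall w$, and \ax{rep} gives $\exists y\forall z(z\in y\lra\exists w(w\in x\land\alpha))$. Since $w\fresh\alpha$, the right side of the biconditional is equivalent to $(\exists w\,w\in x)\land\alpha$. Choose $x$ with $\exists w\,w\in x$. This assumption contains neither $y$ nor $z$, so the first conjunct may be dropped.
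\qed\end{proof}

\subsection{Equality}\label{sec:equality}

\begin{lemma}[Symmetry]\label{lem:sym}
If $x,y$ are distinct, then $\vdash y=x\to x=y$.
\end{lemma}
\begin{proof}
Putting $x$ for $z$ in \ax{13} gives $\lnot x=y\to(y=x\to\forall x\,y=x)$. It therefore suffices to refute $\forall x\,y=x$.

Let $z,t$ be fresh. By \ax{ext}, $\vdash\Em_t(y)\to\forall z(\Em_t(z)\to z=y)$. Lemma~\ref{lem:small} then gives $\vdash\exists y\forall z(z\in y\lra\Em_t(z))$. Let $C(y)$ be either $\Em_z(y)$ or $\forall z(z\in y\lra\Em_t(z))$. In both cases $\vdash\exists y\,C(y)$, and the same proof gives $\vdash\exists x\,C(x)$. Also $\vdash C(y)\land C(x)\to y=x$ by \ax{ext}. As $y\fresh C(x)$, we obtain $\vdash\exists x\exists y(y=x\land C(y))$. The second choice of $C(y)$ implies $\lnot\Em_z(y)$, because $\vdash\exists z\,\Em_t(z)$. Hence
\[\vdash\exists x\exists y(y=x\land\lnot\beta)\]
both for $\beta=\Em_z(y)$ and for $\beta=\lnot\Em_z(y)$.

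In both cases $x\fresh\beta$. So (Q4) gives $\vdash y=x\land\beta\to\forall y(y=x\to\beta)$, and then
\[\vdash(\forall x\,y=x)\land\beta\to\forall x\forall y(y=x\to\beta).\]
Thus $\forall x\,y=x$ implies $\lnot\beta$ for both choices of $\beta$, and is refutable.
\qed\end{proof}

From now on we can choose a fresh $y$ with $x=y$. Given such a $y$, (Q4) and \ax6 show that $\alpha$ implies $\exists x\alpha$. Applying this to $\lnot\alpha$ gives {\em specialization}, $\vdash\forall x\alpha\to\alpha$, by the same route as in \setmm.

\begin{lemma}[Transitivity]\label{lem:trans}
If $x,y,z$ are pairwise distinct, then $\vdash x=y\land y=z\to x=z$.
\end{lemma}
\begin{proof}
Assume $x=y$ and $y=z$, and let $u$ be fresh. By (Q4),
\[\vdash x=y\land x=u\to\forall x(x=y\to x=u).\]
Since $\vdash\exists u\,x=u$, we get $\exists u\forall x(x=y\to x=u)$. By Lemma~\ref{lem:small}, choose $u$ with $\forall x(x\in u\lra x=y)$. Specialization gives $x\in u$, and two uses of \ax8 give $z\in u$. This last formula does not contain $x$, so symmetry and \ax8 give $\forall x(x=z\to x\in u)$. Hence $\forall x(x=z\to x=y)$, and \ax6 gives $\exists x(x=y\land x=z)$. Now $x=z$ follows by (Q4).
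\qed\end{proof}

We use these two lemmas freely for pairwise distinct variables.

\begin{lemma}[Singletons and Separation]\label{lem:sep}
Let $w,x,y,z$ be pairwise distinct.
\begin{enumerate}
\item $\vdash\exists y(w\in y\land\forall z(z\in y\lra z=w))$.
\item If $y\fresh\alpha$, then $\vdash\exists y\forall z(z\in y\lra z\in x\land\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
From $\exists y\,w=y$ and transitivity, $\vdash\exists y\forall z(z=w\to z=y)$. So Lemma~\ref{lem:small} gives $\exists y\forall z(z\in y\lra z=w)$. The formula after $\exists y$ implies $w\in y$, by $\exists z\,z=w$ and \ax8. This proves (1).

For (2), take $w$ fresh and put $z=w\land\alpha$ for $\vph$ in \ax{rep}. The prefix of $\forall y\vph$ is vacuous, and the antecedent follows from the first sentence of this proof. By \ax8, $\exists w(w\in x\land z=w\land\alpha)$ is equivalent to $\exists w(z=w\land z\in x\land\alpha)$, and hence to $z\in x\land\alpha$.
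\qed\end{proof}

\begin{theorem}\label{thm:seven}
\ax7 is a theorem of $\Gamma_0$.
\end{theorem}
\begin{proof}
We first show, with no condition on $x,y$ and with $b$ distinct from both, that
\begin{equation}\label{eq:unbundle}
\vdash y=b\to(x=y\lra x=b).
\end{equation}
Assume $y=b$ and $x=y$. With $t,u$ fresh, choose $u$ such that $x\in u$ and $\forall t(t\in u\lra t=x)$. By \ax8, $y\in u$ and then $b\in u$. From $\exists t\,t=b$ and \ax8 we get $\exists t(t=b\land t=x)$, and so $x=b$.

Conversely, assume $y=b$, $x=b$ and $\lnot x=y$. Then \ax{13} gives $\forall x\,y=b$, and \ax6 gives $\exists x(y=b\land x=y)$. By the direction already proved, $\exists x(x=b\land x=y)$. Then $x=y$ by (Q4), a contradiction. This proves \eqref{eq:unbundle}.

Now let $x,y,z$ be arbitrary, and assume $x=y$ and $x=z$. Choose fresh $b,c$ with $y=b$ and $z=c$. By \eqref{eq:unbundle}, $x=b$ and $x=c$. Hence $b=c$, and then $y=c$. A last use of \eqref{eq:unbundle} gives $y=z$.
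\qed\end{proof}

\begin{theorem}\label{thm:nine}
\ax9 is a theorem of $\Gamma_0$.
\end{theorem}
\begin{proof}
When $x,y$ are distinct, (Q4) holds without the condition $y\fresh\alpha$. Indeed, assume $x=y$ and $\alpha$, and choose a fresh $b$ with $y=b$. Then $x=b$, so $\forall x(x=b\to\alpha)$ by (Q4), while $y=b$ gives $\forall x(x=y\to x=b)$.

Suppose first that $x,y,z$ are pairwise distinct, and let $\eta$ be $\forall z(z\in x\lra z\in y)$. Separation with a tautology gives $\vdash\exists x\,\eta$, and so $\vdash\exists x(x=y\land\eta)$ by \ax{ext}. By the extended (Q4), $\vdash x=y\to\eta$. Specialization gives \ax9 in this case.

In general, assume $x=y$ and $z\in x$, and choose fresh $b,t$ with $x=b$ and $z=t$. Then $b=y$ by \autoref{thm:seven}. We obtain $t\in x$ by \ax8, then $t\in b$ and $t\in y$ by the case just proved, and finally $z\in y$ by \ax8.
\qed\end{proof}

We now have all of Tarski's system. His completeness theorem \cite{tarski,km} (see also \cite[Sects.~2.4 and~3]{jubin}) says that \ax{mp}, \ax{gen} and \ax1 to \ax9 prove every logically valid formula in $=,\in$, viewed as a statement with no wff variables and with pairwise distinct set variables. So $\Gamma_0$ proves every such formula that follows in first-order logic from Extensionality, Replacement, Power Set and Union. These yield Pairing and Separation, and Russell's argument gives
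\begin{equation}\label{eq:russell}
\vdash\lnot\forall z\,z\in y,\qquad\vdash\lnot\forall z(z\in y\lor z\in y')
\end{equation}
for pairwise distinct $y,y',z$. This is our only use of Tarski's theorem.

\subsection{Quantified negation}\label{sec:ten}

For distinct $a,y$, write $[a/y]\alpha$ for $\forall y(y=a\to\alpha)$.

\begin{lemma}\label{lem:sub}
Let $a$ be distinct from $y$, with $a\fresh\alpha$. Then:
\begin{enumerate}
\item $\vdash[a/y]\lnot\alpha\lra\lnot[a/y]\alpha$;
\item $\vdash\exists y[a/y]\alpha\to\forall y[a/y]\alpha$;
\item $\vdash\alpha\to\forall y\exists y\alpha$;
\item $\vdash\forall a[a/y]\alpha\to\forall y\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}\leavevmode
\begin{enumerate}
\item The forward implication follows from \ax6. For the converse, use Lemma~\ref{lem:sep} to choose fresh $u,v$ with $a\in u$ and $\forall y(y\in v\lra y\in u\land\alpha)$. By \ax8,
\[\forall y(y=a\to(\alpha\lra a\in v)).\]
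The formula $a\in v$ does not contain $y$. So it implies $[a/y]\alpha$, and its negation implies $[a/y]\lnot\alpha$.

\item Let $z,e$ be fresh, and choose $e$ with $\Em_z(e)$. Let $\chi$ be either $[a/y]\alpha$ or $[a/y]\lnot\alpha$. We claim that
\begin{equation}\label{eq:empty}
\exists y\lnot\chi\to\exists y(y=e\land\lnot\chi).
\end{equation}
As $z\fresh\chi$, we have $\vdash\lnot\chi\to\forall z(\chi\to z=y)$. So $\exists y\lnot\chi$ implies $\exists y\forall z(\chi\to z=y)$. Since $\chi$ begins with $\forall y$, Lemma~\ref{lem:small} gives $\exists y\forall z(z\in y\lra\chi)$. By \eqref{eq:russell}, $\forall z(z\in y\lra\chi)$ implies $\lnot\chi$. It therefore implies $\Em_z(y)$, and then $y=e$ by \ax{ext}. This proves \eqref{eq:empty}.

Now fix $\chi=[a/y]\alpha$. If both $\exists y\lnot\chi$ and $\exists y\chi$ held, then (1) and the two cases of \eqref{eq:empty} would give $\lnot[e/y]\chi$ and $\lnot[e/y]\lnot\chi$. This contradicts (1) for $e$ and $\chi$.

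\item By (2) and specialization, $[a/y]\alpha$, $\exists y[a/y]\alpha$ and $\forall y[a/y]\alpha$ are equivalent. Assume $\alpha$ and choose $a$ with $y=a$. Then (Q4) gives $[a/y]\alpha$, hence $\forall y[a/y]\alpha$. By \ax6, $\vdash[a/y]\alpha\to\exists y\alpha$, so $\forall y\exists y\alpha$ follows.

\item We adapt the standard derivation of the Barcan formula in \textsf{S5}. Let $\Omega=\forall a[a/y]\alpha$, and let $b$ be fresh. Transitivity gives $\vdash a=b\land[a/y]\alpha\to[b/y]\alpha$. With $\exists a\,a=b$, this yields $\vdash\Omega\to[b/y]\alpha$. So $\exists y\Omega$ implies $\exists y[b/y]\alpha$, hence $[b/y]\alpha$, hence $y=b\to\alpha$. Choosing $b$ with $y=b$, we get $\vdash\exists y\Omega\to\alpha$. Finally, (3) holds for every expression, since a fresh $a$ is always available. Thus $\Omega$ implies $\forall y\exists y\Omega$, and so $\forall y\alpha$.\qed
\end{enumerate}
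\end{proof}

Call $\alpha$ {\em closed in $z$} if $\vdash\exists z\alpha\to\alpha$.

\begin{lemma}\label{lem:closed}
Let $y,z$ be set variables, possibly the same, and let $a$ be fresh. If $[a/y]\alpha$ is closed in $z$, then so is $\forall y\alpha$.
\end{lemma}
\begin{proof}
Since $\vdash\forall y\alpha\to[a/y]\alpha$, the hypothesis gives $\vdash\exists z\forall y\alpha\to[a/y]\alpha$. The antecedent does not contain $a$, so it implies $\forall a[a/y]\alpha$. Apply Lemma~\ref{lem:sub}(4).
\qed\end{proof}

\begin{theorem}\label{thm:ten}
\ax{10} is a theorem of $\Gamma_0$.
\end{theorem}
\begin{proof}
For fresh $a$, $[a/x]\vph$ is closed in $x$ by Lemma~\ref{lem:sub}(2). Hence so is $\forall x\vph$. This says that $\vdash\lnot\forall x\lnot\forall x\vph\to\forall x\vph$, whose contrapositive is \ax{10}.
\qed\end{proof}

\subsection{Quantifier commutation}\label{sec:eleven}

The antecedent of \ax{rep} quantifies $w$ before $z$, and its conclusion quantifies $z$ before $w$. This is enough to exchange quantifiers on distinct variables.

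\begin{theorem}\label{thm:eleven}
If $w,z$ are distinct, then $\Gamma_0$ proves $\forall w\forall z\vph\to\forall z\forall w\vph$.
\end{theorem}
\begin{proof}
If $\alpha$ is closed in $z$, then $\vdash\lnot\alpha\to\forall z\lnot\alpha$ by contraposition, and $\vdash\alpha\to\forall z\alpha$ by Lemma~\ref{lem:sub}(3). By \autoref{thm:ten}, this applies to every expression beginning with $\forall z$.

Put $\psi=\forall z\vph$, let $\beta$ be $\psi$ or $\lnot\psi$, and let $a,x,y,y'$ be fresh. Each of $\beta$ and $\lnot w=a$ implies its own generalization over $z$. Therefore
\[\vdash(w=a\to\beta)\to\exists y\forall z(w=a\land\lnot\beta\to z=y).\]
So $[a/w]\beta$ implies the antecedent of \ax{rep} for the formula $w=a\land\lnot\beta$. Choose $x$ with $a\in x$. Under this assumption $\exists w(w\in x\land w=a\land\lnot\beta)$ is equivalent to $\lnot[a/w]\beta$. Thus
\begin{equation}\label{eq:co}
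\vdash[a/w]\beta\to\exists y\forall z(z\in y\lra\lnot[a/w]\beta).
\end{equation}
Now put
\[\chi=[a/w]\psi,\qquad\theta=\forall z(z\in y\lra\lnot\chi),\qquad\theta'=\forall z(z\in y'\lra\chi).\]
By \eqref{eq:co} and Lemma~\ref{lem:sub}(1), $\vdash\chi\to\exists y\,\theta$ and $\vdash\lnot\chi\to\exists y'\theta'$. By \eqref{eq:russell}, $\vdash\lnot(\theta\land\theta')$. Eliminating $y'$ gives $\vdash\theta\to\chi$. Since $\vdash\theta\to\forall z\theta$, we get $\vdash\theta\to\forall z\chi$, and eliminating $y$ gives $\vdash\chi\to\forall z\chi$.

So $\chi$ is equivalent to $\forall z\chi$, and is closed in $z$. By Lemma~\ref{lem:closed}, $\forall w\psi$ is closed in $z$. It therefore implies $\forall z\forall w\forall z\vph$, and specializing the innermost quantifier finishes the proof.
\qed\end{proof}

\section{Examples of models}\label{sec:ex}

In this section $x,y,\dots$ denote members of $V$, and $\vph,\psi$ denote object formulas. Write $R_\alpha$ for the levels of the cumulative hierarchy. For assertions about $\GZ$ we assume that \zfc\ is consistent, and let $M$ be a model of it. All set-theoretic notions are then understood inside $M$, and ``definable'' allows parameters. For assertions about $\GP$ we take $M=R_\omega$, and no assumption is needed. An {\em assignment} is a function $s:V\to M$, and $s[x\to m]$ is the result of changing its value at $x$ to $m$.

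\subsection{Assignments with side effects}\label{sec:side}

A {\em state} is a pair $\sigma=(s,i)$, consisting of an assignment and a bit. The atoms $x=y$ and $x\in y$ are evaluated at $s$, and $P$ is true iff $i=1$. The connectives are classical. The formula $\forall x\vph$ is true at $\sigma$ iff $\vph$ is true at $\sigma[x:=m]$ for all $m\in M$, where
\[(s,i)[x:=m]=(s[x\to m],i)\qquad\text{for }x\ne v_0.\]
The operation $[v_0:=m]$ changes only the triple $(a,b,i)=(s(v_0),s(v_1),i)$. We consider four choices for the new triple:
\[
\begin{array}{ll}
S_{10}:\quad&(m,b,i)\text{ if }m=a,\text{ and }(m,b,0)\text{ otherwise};\\[2pt]
S_{11}:&(m,\ b,\ i+h(a,b)+h(m,b)\bmod 2);\\[2pt]
S_{12}:&(m,b,0);\\[2pt]
S_{13}:&(m,\ \tau_m\tau_a(b),\ i).
\end{array}
\]
Here $h(0,0)=1$, and $h$ is $0$ elsewhere. The permutation $\tau_0$ exchanges $1$ and $2$, and $\tau_m$ is the identity for $m\ne0$. In each case $\Theta$ consists of the formulas true at every state, and freshness is linked.

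The following laws are immediate from the definitions.
\begin{description}
\item[(a)] The value of $x$ at $\sigma[x:=m]$ is $m$.
\item[(b)] For $y\ne x$, the operation $[x:=m]$ preserves the value of $y$, except in $S_{13}$ when $(x,y)=(v_0,v_1)$.
\item[(c)] Assigning to $x$ its present value leaves the state unchanged, except in $S_{12}$ when $x$ is $v_0$.
\item[(d)] $\sigma[x:=m][x:=n]=\sigma[x:=n]$, except in $S_{10}$ when $x$ is $v_0$.
\item[(e)] For $y\ne x$, the operations $[x:=m]$ and $[y:=n]$ commute, except in $S_{11}$ and $S_{13}$ when $\{x,y\}=\{v_0,v_1\}$.
\end{description}
One more law holds in all four structures.
\begin{description}
\item[(f)] For $y\ne x$, exactly one $m$ makes $x=y$ true at $\sigma[x:=m]$.
\end{description}
Outside the exceptional case of (b), this follows from (a) and (b). In that case the equation is $m=\tau_m\tau_a(b)$. Since $\tau_m$ is an involution fixing $m$, it is equivalent to $m=\tau_a(b)$.

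\begin{theorem}\label{thm:side}
For $k=10,11,12,13$, the structure $S_k$ isolates \ax{$k$} in $\GP$. If $M$ is a model of \zfc, then for $k=11,12,13$ it isolates \ax{$k$} in $\GZ$.
\end{theorem}
\begin{proof}
Propositional logic, \ax{gen}, \ax4, \ax7, \ax8 and \ax9 clearly hold. We go through the other axioms.
\begin{itemize}
\item \ax5: Let $x\fresh\vph$. If $x\notin\{v_0,v_1\}$, then assigning to $x$ preserves the atoms of $\vph$ and commutes with assignments to its variables. By induction it preserves the truth value of $\vph$. If $x\in\{v_0,v_1\}$, then $\vph$ contains none of $v_0,v_1,P$. Its truth value depends only on the values of the other variables, which assigning to $x$ does not change.

\item \ax6: This follows from (f), and is trivial when $x$ and $y$ coincide.

\item \ax{10}: By (d), assigning to $x$ preserves the truth value of $\forall x\vph$, so the axiom holds outside $S_{10}$. In $S_{10}$, $\exists v_0P$ is true when $i=1$, and becomes false when $v_0$ is given a different value. So the axiom fails for $\vph=\lnot P$.

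\item \ax{11}: This holds whenever (e) does, and is trivial when $x$ and $y$ coincide. In $S_{13}$, assigning to $v_0$ and $v_1$ in either order reaches exactly the triples $(m,n,i)$ with $m,n\in M$, so it holds there too. In $S_{11}$, start at $(1,1,0)$. Then $\forall v_0\forall v_1\lnot P$ is true. But assigning $0$ to $v_1$ and then to $v_0$ sets the bit, so $\forall v_1\forall v_0\lnot P$ is false.

\item \ax{12}: This is trivial when $x$ and $y$ coincide. Otherwise let $x=y$ and $\forall y\vph$ hold at $\sigma$. Outside $S_{12}$, (c) shows that $\vph$ holds at $\sigma$. By (c) and (f), $\sigma$ is the only state $\sigma[x:=m]$ at which $x=y$ holds, so the conclusion follows. In $S_{12}$ the instance
\[v_0=v_2\to(\forall v_2P\to\forall v_0(v_0=v_2\to P))\]
fails when $s(v_0)=s(v_2)$ and $i=1$.

\item \ax{13}: If both antecedents hold, then $x$ is neither $y$ nor $z$, and outside $S_{13}$ we conclude by (b). In $S_{13}$, give $v_0,v_1,v_2$ the values $0,1,1$. Assigning $1$ to $v_0$ changes $v_1$ to $2$, so the axiom fails for $(x,y,z)=(v_0,v_1,v_2)$.

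\item The set axioms other than \ax{rep}: The variables of an instance are pairwise fresh, so they do not include both $v_0$ and $v_1$. By (a) and (b), the instance has its ordinary meaning in $M$.

\item \ax{rep}, for $k\ne10$: For the same reason, (b) and (e) apply to $x,y,z,w$. Fix $\sigma$, and let $\rho(p,q)$ mean that $\forall y\vph$ is true at $\sigma[w:=p][z:=q]$. Evaluating a formula involves only finitely many coordinates and the bit, and our operations on these are definable. So $\rho$ is definable in $M$. Both displayed occurrences of $\forall y\vph$ are evaluated after assigning some $p,r,q$ to $w,y,z$, in one order or another. By (e) we can move the assignment to $y$ last, and by (d) we can then omit it. Both occurrences thus have the truth value $\rho(p,q)$, and the instance is Replacement for $\rho$ in $M$.\qed
\end{itemize}
\end{proof}

\begin{remark}
The redundancy of \ax{10} depends on the way \setmm\ states Replacement. If \ax{rep} is weakened by requiring $y$ and $\vph$ to be distinct, then $S_{10}$ satisfies it. Indeed, when $y$ is not $v_0$ the argument above applies. When $y$ is $v_0$, the instance does not contain $P$ and has its ordinary meaning.
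\end{remark}

In all remaining examples freshness is plain.

\subsection{Propositional logic}\label{sec:prop}

Truth tables that separate the propositional axioms from each other need not respect the quantifier axioms or Replacement. The following ones are chosen to do so.

\begin{theorem}\label{thm:prop}
Each of \ax{mp}, \ax1, \ax2, \ax3 can be isolated in $\GP$ and, if \zfc\ is consistent, in $\GZ$.
\end{theorem}
\begin{proof}\leavevmode
\begin{itemize}
\item \ax{mp}: Let $\Theta$ be the set of non-atomic formulas. It satisfies the other axioms, and contains $P\to P$ and $(P\to P)\to P$ but not $P$.

\item \ax1: Use the values $\tT,\tF,\tc,\tn$, with $\tT$ and $\tc$ designated. Every atom, and every formula beginning with $\forall$, has value $\tc$. Put $\lnot\tc=\tT$, and $\lnot a=\tn$ for $a\ne\tc$. Write $a\preceq b$ if $a=\tF$, or $b=\tc$, or both are designated. Let $a\to b$ be $\tT$ if $a\preceq b$, and $\tF$ otherwise. Let $\Theta$ consist of the formulas with designated value.

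The two rules hold, and $\to$ is classical on $\{\tT,\tF\}$. For \ax2 we need that $a\preceq(b\to d)$ and $a\preceq b$ imply $a\preceq d$. This is trivial for $a=\tF$, vacuous for $a=\tn$, and modus ponens for designated $a$. In $(\lnot a\to\lnot b)\to(b\to a)$, the consequent is $\tT$ if $a=\tc$, and the antecedent is $\tF$ otherwise. So \ax3 holds. Axiom \ax5 holds because $a\preceq\tc$. Every remaining axiom except \ax1 has the form $\alpha_1\to(\dots\to\alpha_k)$, with $k\ge1$, where each $\alpha_j$ is an atom, a universal formula, or the negation of one. All $\alpha_j$ are then designated, and so is the axiom. But \ax1 has value $\tF$ when $\vph=\lnot\lnot P$, whose value is $\tn$.

\item \ax2 and \ax3: Use the values $\tT,\tF,\tf,\ti$, and evaluate formulas at assignments. The atoms $x=y$ and $x\in y$ have value $\tT$ if true in $M$, and $\tf$ otherwise. The atom $P$ has value $\ti$. The value of $\forall x\vph$ at $s$ is $\tT$ if $\vph$ has value $\tT$ at every $s[x\to m]$, and $\tf$ otherwise. Put $\lnot\tT=\tF$ and $\lnot\tF=\lnot\tf=\tT$. Let $a\to b$ be $\tT$ if $a\preceq b$, and $\tf$ otherwise. The two models differ as follows:
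\[
\begin{array}{lll}
\text{for }\ax2:\ &\lnot\ti=\ti,\ &a\preceq b\text{ iff }b=\tT\text{ or }a\in\{\tF,\tf\}\text{ or }(a,b)=(\ti,\tf);\\
\text{for }\ax3:&\lnot\ti=\tF,&a\preceq b\text{ iff }b=\tT\text{ or }a\ne\tT.
\end{array}
\]
Let $\Theta$ consist of the formulas with value $\tT$ at every assignment.

In both models $\tT\preceq b$ holds only for $b=\tT$, which gives \ax{mp} and \ax4. The rule \ax{gen} is clear. Also $a\preceq\tT$ always, and $a\preceq\tf$ for $a\ne\tT$, which gives \ax1 and \ax5. On $\{\tT,\tF,\tf\}$ the connectives are classical, with $\tF$ and $\tf$ both read as false. In the axioms listed after \ax5, a wff variable occurs only directly under a quantifier or in $\forall x(x=y\to\vph)$. These axioms therefore have their ordinary meaning, with $\vph$ read as the definable predicate ``$\vph$ has value $\tT$''. So they hold.

In the first model, $b\not\preceq a$ forces $(\lnot a,\lnot b)$ to be one of $(\tT,\tF)$, $(\ti,\tF)$, $(\tT,\ti)$, $(\ti,\ti)$. In each case $\lnot a\not\preceq\lnot b$, so \ax3 holds. But \ax2 fails when $\vph,\psi,\chi$ have values $\ti,\tf,\ti$. In the second model, $\to$ is classical with all values except $\tT$ read as false, so \ax2 holds. But \ax3 fails when $\vph,\psi$ have values $\ti,\tT$.\qed
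\end{itemize}
\end{proof}

\subsection{Predicate calculus}\label{sec:pred}

From here on, formulas are true or false at assignments. Unless stated otherwise, all symbols have their ordinary meaning, $P$ is false, and $\Theta$ consists of the formulas true at every assignment. Suppose that only the atoms are reinterpreted, each by a condition on the values of its own variables. Then propositional logic, \ax{gen}, \ax4, \ax5, \ax{10} and \ax{11} hold. The arguments in \autoref{thm:side} also give:
\begin{description}
\item[(E)] \ax{12} holds if, for distinct $x,y$ and each value of $y$, at most one value of $x$ makes $x=y$ true. Axiom \ax{13} holds if $y=z$ always implies $y=y$ and $z=y$.
\end{description}

\begin{theorem}\label{thm:pred}
Each of \ax{gen}, \ax4, \ax5 can be isolated in $\GP$ and, if \zfc\ is consistent, in $\GZ$. Each of \ax6 to \ax9 can be isolated in $\GP$.
\end{theorem}
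\begin{proof}\leavevmode
\begin{itemize}
\item \ax{gen}: Let $\Theta$ consist of the formulas true at one fixed constant assignment. It satisfies the other axioms, and contains $v_0=v_1$ but not $\forall v_0\,v_0=v_1$.

\item \ax5: Let $P$ mean $s(v_2)=0$. Then $P\to\forall v_2P$ fails. No other axiom has a distinct variable condition on a wff variable, so the others hold.

\item \ax4: Let $P$ mean $s(v_1)=0$. Call $\forall x_1\dots\forall x_nP$ {\em special} if some $x_j$ is $v_0$. Declare special formulas false everywhere, and use the ordinary recursive clauses for all other formulas. The truth of $\vph$ is definable and depends only on $\var(\vph)$. The truth of $\forall x\vph$ does not depend on $x$, and implies that of $\vph$. This gives \ax{10}, \ax{12} and \ax{rep}, since the only quantifiers displayed in them that can be affected are those applied directly to $\vph$.

If $\forall x\vph$ is special, then $\vph$ implies $P$ and is not in $\Theta$. So \ax{gen} holds. If moreover $x\fresh\vph$, then $x$ is not $v_0$, so $\vph$ is itself special. Thus \ax5 holds. The two sides of \ax{11} are either both special, or both evaluated by the ordinary clauses for their two leading quantifiers. The remaining axioms other than \ax4 are unaffected. When $s(v_1)=0$, \ax4 fails for $x=v_0$, $\vph=(P\to P)$ and $\psi=P$.

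\item \ax6: Make every equation false, and apply (E).

\item \ax7: Make every atom $x\in y$ false. Let both $v_0=v_1$ and $v_1=v_0$ mean $s(v_0)=\tau_0(s(v_1))$. Then \ax6, \ax8 and \ax9 hold, and (E) applies. At the constant assignment $1$, \ax7 fails for $(x,y,z)=(v_2,v_0,v_1)$.

\item \ax8 and \ax9: For the first, let $x\in y$ be true iff $x$ is the variable $v_0$. For the second, let it be true iff $y$ is the variable $v_0$.\qed
\end{itemize}
\end{proof}

\subsection{Set theory}\label{sec:set}

It remains to isolate \ax6, \ax8 and the seven set axioms in $\GZ$. When checking an axiom, we use the same letter for a variable and its value. A subscript always refers to the variable itself.

\begin{theorem}\label{thm:six}
If \zfc\ is consistent, then \ax6 can be isolated in $\GZ$.
\end{theorem}
\begin{proof}
Working in $M$, take as the domain the disjoint union of the class of all sets, called {\em ordinary}, and a copy $\{\alpha^*\}$ of the ordinals. Put $W_\gamma=R_\gamma\cup\{\beta^*\mid\beta<\gamma\}$. For the variable $y=v_n$ define
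\[E_y(b)=b\quad\text{for ordinary }b,\qquad E_y(\alpha^*)=W_{\omega^2\alpha+\omega(n+1)}.\]
The indices are limit ordinals greater than $\alpha$, and different pairs $(\alpha,n)$ give different indices. Let $x\in y$ mean $s(x)\in E_y(s(y))$. Let $x=y$ mean that $s(x)$ and $s(y)$ are the same {\em ordinary} element.

Then \ax6 fails when $y$ has value $0^*$ and $x$ is another variable. Axioms \ax7, \ax8 and \ax9 hold, and (E) applies. For the set axioms, note that each $E_y(b)$ is a set, and that every set of elements is included in some $E_y(\alpha^*)$.
\begin{itemize}
\item \ax{ext}: Let $E_x(a)=E_y(b)$, where $x,y$ are different variables. Such a set contains $0^*$ exactly when its argument is starred. If $a,b$ were both starred, the indices would differ. So both are ordinary, and they are equal.
\item \ax{rep}: The antecedent says that the relation defined by $\forall y\vph$ is a partial function with ordinary values. The image of $E_x(x)$ is an ordinary set.
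\item \ax{pow}: The elements $z$ with $E_z(z)\subseteq E_x(x)$ form a set, because $\alpha^*\in E_z(\alpha^*)$. A large starred $y$ contains them all.
\item \ax{un}: The union of the sets $E_w(w)$, for $w\in E_x(x)$, is a set. Again take a large starred $y$.
\item \ax{reg}: For ordinary $x$ use Regularity in $M$. For starred $x$ take $y=0$.
\item \ax{inf}: Take a starred $y$ with $x\in E_y(y)=W_\gamma$. Each $z\in W_\gamma$ lies in $W_\beta$ for some $\beta<\gamma$, and $w=\beta^*$ is a witness.
\item \ax{ac}: Take $y=0$ and $v=0^*$. Both sides of the biconditional are always false.\qed
\end{itemize}
\end{proof}

The next construction is a variant of the Rieger--Bernays permutation method, in which the map may depend on the variable.

\begin{theorem}\label{thm:twist}
If \zfc\ is consistent, then each of \ax8, \ax{ext}, \ax{reg} can be isolated in $\GZ$.
\end{theorem}
\begin{proof}
Let $x\in y$ mean $s(x)\in F_x(s(y))$, where $F_x:M\to M$ is the identity apart from the following changes.
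\begin{enumerate}
\item For \ax8: $F_{v_0}$ exchanges $\{\{1\}\}$ and $\{2\}$.
\item For \ax{ext}: every $F_x$ sends $n+1$ to $n$, for $n\in\omega$.
\item For \ax{reg}: every $F_x$ exchanges $0$ and $1=\{0\}$.
\end{enumerate}
Each $F_x$ is definable, surjective and finite-to-one, and fixes everything outside $R_\omega$. Whether $F_x(b)$ is empty does not depend on $x$. If it is nonempty, the least rank of its members does not depend on $x$ either, since $\{1\}$ and $2$ have equal rank. Finally, $a\in F_x(b)$ implies $\rk a<\rk b$, except for $a=b=0$ in case~3.

All axioms of $\GP$ other than \ax8 hold. We check the rest.
\begin{itemize}
\item \ax8 holds in cases 2 and 3, where all $F_x$ agree. It fails in case~1 when $v_0,v_1,v_2$ have values $2,2,\{\{1\}\}$.
\item \ax{ext} holds in cases 1 and 3, where each $F_z$ is injective. It fails in case~2, where $F_z(0)=F_z(1)$.
\item \ax{reg} fails in case~3 at $x=0$. In cases 1 and 2, take $y$ of least rank in $F_y(x)$. Members of $F_z(y)$ have smaller rank, so they are not in $F_z(x)$.
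\item \ax{rep}, \ax{pow}, \ax{un}: In each, the elements to be collected form a set of $M$. For \ax{pow} this uses that $F_w$ is finite-to-one. That set is $F_z(y)$ for some $y$.
\item \ax{inf}: Take $y=R_\lambda$ for a limit $\lambda>\omega$ above the rank of $x$. For $w$ take a suitable $R_\alpha$ with $\omega\le\alpha<\lambda$.
\item \ax{ac}: Let $X=\{p\in F_w(x)\mid F_u(p)\ne\emptyset\}$, and choose $c(p)\in F_u(p)$ for $p\in X$. With $\lambda$ as before, take $y$ such that
\[F_t(y)=\{\{p,c(p),R_\lambda\}\mid p\in X\}.\]
All the maps fix these triples. If the antecedent of the axiom holds, then $w\in X$, and we take $v=c(w)$. The left side of the biconditional holds for $u=c(w)$. Conversely, let $u\in F_u(w)$ and $u,w\in\{p,c(p),R_\lambda\}$. If $w=0$ in case~3, then $u=0=c(w)$. Otherwise $\rk u<\rk w<\lambda$, so $\{u,w\}=\{p,c(p)\}$. As $\rk c(p)\le\rk p$, we get $w=p$ and $u=c(w)$.\qed
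\end{itemize}
\end{proof}

The last four models are classical; see \cite{kunen,cohen}. We only need to match them to the forms of the axioms used here.

\begin{theorem}\label{thm:classical}
If \zfc\ is consistent, then each of \ax{inf}, \ax{pow}, \ax{un}, \ax{rep}, \ax{ac} can be isolated in $\GZ$.
\end{theorem}
\begin{proof}
For an infinite cardinal $\kappa$, let $N_\kappa$ consist of the sets $x$ such that every member of the transitive closure of $\{x\}$ has size less than $\kappa$. It is transitive and contains each of its subsets of size less than $\kappa$. So it satisfies \ax{ext}, \ax{reg} and \ax{rep}. It satisfies \ax{ac}, with witness $\{\{w,c(w)\}\mid\emptyset\ne w\in x\}$ for a choice function $c$, by the rank argument above. For $\kappa>\omega$ it satisfies \ax{inf}, with witness $\{x,\{x\},\{\{x\}\},\dots\}$.
\begin{itemize}
\item $N_\omega$ satisfies \ax{pow} and \ax{un}. It fails \ax{inf}, since a nonempty finite set has a member of greatest rank.
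\item $N_{\omega_1}$ satisfies \ax{un}, and fails \ax{pow} at $x=\omega$.
\item $N_{\beth_\omega}$ satisfies \ax{pow}, and fails \ax{un} at $x=\{\beth_n\mid n\in\omega\}$.
\item $R_{\omega^2}$ fails \ax{rep} for the definable map $n\mapsto\omega n$. It is closed under power sets and unions and contains the two witnesses above, so it satisfies the other axioms.
\item Over \textsf{ZF}, a witness for \ax{ac} defines a choice function on the nonempty members of $x$. So \ax{ac} is isolated by a model of \textsf{ZF} in which Choice fails. Such a model exists by Cohen's theorem.\qed
\end{itemize}
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Independence proofs}\label{sec:independence}

\begin{theorem}\label{thm:pc}
Each of the 15 axioms of $\GP$ is independent in $\GP$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:model} to Theorems \ref{thm:side}, \ref{thm:prop} and~\ref{thm:pred}, with $M=R_\omega$.
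\qed\end{proof}

\begin{theorem}\label{thm:main}
Let $B=\GZ\setminus\{\ax7,\ax9,\ax{10}\}$. Then $B$ and $\GZ$ have the same theorems. If \zfc\ is consistent, then each of the 19 members of $B$ is independent in $\GZ$, and a subset of $\GZ$ has the same theorems as $\GZ$ if and only if it includes $B$.
\end{theorem}
\begin{proof}
Since $\Gamma_0\subseteq B$, the first claim follows from Theorems \ref{thm:seven}, \ref{thm:nine} and~\ref{thm:ten}. Theorems \ref{thm:side} to~\ref{thm:classical} isolate every member of $B$ in $\GZ$, and Lemma~\ref{lem:model} gives independence. A subset that omits a member of $B$ therefore cannot prove that member.
\qed\end{proof}

The system \textsf{TMM} of \cite{jubin} consists of classical propositional logic, \ax{gen}, \ax4, \ax5, \ax{10}, \ax{11} (there called \texttt{ALLcomm}), a weak form of \ax6, the reflexive, symmetric and transitive laws, the equality axioms for any nonlogical predicates, and the following four schemes.
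\begin{itemize}
\item \texttt{spec}: $\forall x\vph\to\vph$
\item \texttt{subst}: $\forall x(x=y\to(\vph\to\forall x(x=y\to\vph)))$, with $y$ distinct from $x$ and $\vph$
\item \texttt{ALLeq}: $\forall x\,x=y\to(\forall x\vph\to\forall y\vph)$
\item \texttt{genEq}: $\lnot\forall x\,x=y\to(\lnot\forall x\,x=z\to(y=z\to\forall x\,y=z))$
\end{itemize}

\begin{theorem}\label{thm:tmm}
The schemes {\normalfont\texttt{ALLcomm}} and {\normalfont\texttt{genEq}} are each independent in {\normalfont\textsf{TMM}}.
\end{theorem}
\begin{proof}
Use $S_{11}$ and $S_{13}$ with $M=R_\omega$, interpreting any other predicates as false. In both, \texttt{spec} follows from (c), and \texttt{subst} from (c) and (f). By (f), $\forall x\,x=y$ is true exactly when $x$ and $y$ are the same variable. So \texttt{ALLeq} holds, and the first two antecedents of \texttt{genEq} say that $x$ is neither $y$ nor $z$. Thus \texttt{genEq} holds in $S_{11}$ by (b), and fails in $S_{13}$ at the state that refuted \ax{13}. The quantifier-free equality axioms are clear, and the other schemes are covered by \autoref{thm:side}.
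\qed\end{proof}

\subsection{Theorems with distinct variables}\label{sec:distinct}

Our counterexamples to \ax{11} and \ax{13} use two variables that are neither identical nor fresh for each other. Apart from the role of \ax{13} in recovering \ax7, such pairs are the only reason that set theory needs these two axioms.

\begin{theorem}\label{thm:distinct}
Let $T$ be a theorem of $\GZ$, possibly with hypotheses and wff variables, in which all set variables are declared pairwise distinct. Then $T$ is a theorem of both
\[\GZ\setminus\{\ax7,\ax9,\ax{10},\ax{11}\}\]
and
\[\GZ\setminus\{\ax9,\ax{10},\ax{11},\ax{13}\}.\]
\end{theorem}
\begin{proof}
Take a proof of $T$, and declare all its set variables pairwise distinct, including the dummy ones. This does not change the statement proved. Each use of \ax{11} is now either a tautology or an instance of \autoref{thm:eleven}. With Theorems \ref{thm:seven}, \ref{thm:nine} and~\ref{thm:ten}, this proves the first claim.

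For the second, \ax7 is available. Its instance $y=x\to(y=x\to x=x)$, with $y$ fresh, gives reflexivity by \ax6. Its instance $x=y\to(x=x\to y=x)$ then gives symmetry. In \autoref{sec:deriv} we used \ax{13} only to prove Lemma~\ref{lem:sym} and \autoref{thm:seven}, so the rest of that section no longer needs it. Finally, consider a use of \ax{13} in the given proof. If $x$ is $y$ or $z$, its antecedents are contradictory, by reflexivity or symmetry. Otherwise it follows from \ax5.
\qed\end{proof}

If \zfc\ is consistent, the remaining auxiliary axiom cannot be eliminated in this way, because $S_{12}$ refutes \ax{12} even with $x$ and $y$ declared distinct.

\end{document}
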